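# Existence of solutions of quasimonotone vector variational inequalities with moving cones and the role of inner points

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Stampacchia-type vector variational inequalities with a moving cone, a cone-convex term $F$ and an operator of one or two variables. Ansari, Farajzadeh and Schaible treated these problems under $C_x$-pseudomonotonicity and $C_x$-upper sign continuity. Assuming closed Minty sets and coercivity, we show that $C_x$-quasimonotonicity is enough when $F$ is lower semicontinuous, the feasible set is compact or is closed in a completely metrizable space, and this set has an inner point adapted to $F$. Such a point exists, for instance, if the set is separable and $F$ is continuous. For $F=0$ and a weakly compact convex set in a Banach space, the condition is exact: all problems of this class on the set are solvable if and only if the set has an inner point. We also give a version without monotonicity, an application to vector $F$-complementarity problems, and examples showing that two theorems of the above authors need additional hypotheses.

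**Keywords** Vector variational inequalities · Moving cones · $C_x$-quasimonotonicity · $C_x$-upper sign continuity · Inner points · Baire category · Vector $F$-complementarity problems

## 1 Introduction

Vector variational inequalities go back to Giannessi [14]. In infinite dimensions, most existence theorems for them combine a generalized monotonicity property with a weak form of continuity along segments. This paper asks how far the monotonicity can be relaxed when the ordering cone depends on the point and the operator is only upper sign continuous.

Let $X$ and $Y$ be real topological vector spaces and let $K\subseteq X$ be nonempty and convex. Let $C(x)$, $x\in K$, be proper solid closed convex cones in $Y$, and let $F:K\to Y$. We write $L(X,Y)$ for the continuous linear operators from $X$ to $Y$. Given $T:K\to L(X,Y)$, the Stampacchia-type problem (SVVIP) asks for $\bar x\in K$ with
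$$\langle T(\bar x),y-\bar x\rangle+F(y)-F(\bar x)\notin-\operatorname{int}C(\bar x),\quad\forall y\in K.$$
The Minty-type problem (MVVIP) has $T(y)$ in place of $T(\bar x)$. Given $A:K\times K\to L(X,Y)$, the generalized problem (GSVVIP) asks for $\bar x\in K$ with
$$\langle A(\bar x,\bar x),y-\bar x\rangle+F(y)-F(\bar x)\notin-\operatorname{int}C(\bar x),\quad\forall y\in K.$$
When $K$ is a cone, the associated $F$-complementarity problem (GVCP) asks for $\bar x\in K$ with
$$\langle A(\bar x,\bar x),\bar x\rangle+F(\bar x)\notin\operatorname{int}C(\bar x),\qquad \langle A(\bar x,\bar x),y\rangle+F(y)\notin-\operatorname{int}C(\bar x),\quad\forall y\in K.$$

Problems with operators of two variables were studied by Chen [7] in the scalar case, and by Fang and Huang [12] and Zheng [18] in the vector case. Ansari, Farajzadeh and Schaible [1] adapted the upper sign continuity of Hadjisavvas [15] to moving cones. They stated existence theorems for SVVIP and GSVVIP under $C_x$-pseudomonotonicity [1, Theorems 2 and 4]. Khan and Suhel [17] considered variational-like problems in the same spirit.

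For quasimonotone operators, Hadjisavvas and Schaible [16] proved existence using hemicontinuity and an inner point of $K$; see [9] for vector problems. Aussel and Hadjisavvas [2] removed the inner point in the scalar case and required only upper sign continuity. Their method has been carried over to more general models and to equilibrium problems [3,4,6,8,13]. It produces a local solution of the Minty problem and then shows that this point solves the Stampacchia problem.

With a moving cone this method can fail, because there may be no local Minty solution at all (Example 1). We replace its second half by a Baire category argument, which finds solutions near the point supplied by the KKM lemma. Consider an operator that is $C_x$-quasimonotone and $C_x$-upper sign continuous, has closed Minty sets, and satisfies a coercivity condition. We prove the following.

- GSVVIP is solvable if $F$ is cone-convex and lower semicontinuous, $K$ is compact or is closed in a completely metrizable space, and $K$ has an $F$-inner point (Theorem 1(a)). For $F=0$, the $F$-inner points are the inner points of [16].
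- For $F=0$ and a weakly compact convex set $K$ in a Banach space, all such problems on $K$ are solvable if and only if $K$ has an inner point (Theorem 3).

Thus the inner point assumption, which is superfluous for scalar problems by [2], is exactly what moving cones require. We know of no earlier result of either kind.

Section 2 contains the definitions and criteria for $F$-inner points. Section 3 proves the existence theorems and compares them with [1]. Section 4 proves the converse, and Section 5 treats GVCP.

## 2 Preliminaries

Throughout, $X$ is Hausdorff and $\sigma$ is a Hausdorff vector topology on $X$, coarser than or equal to the given one. Topological terms without the prefix $\sigma$ refer to the given topology. The setting of [1] is the case of equal topologies. In a Banach space one usually takes for $\sigma$ the weak topology.

Each $C(x)$ is a closed convex cone with $C(x)\ne Y$ and $\operatorname{int}C(x)\neq\emptyset$. Hence $C(x)+\operatorname{int}C(x)\subseteq\operatorname{int}C(x)$ and $C(x)\cap(-\operatorname{int}C(x))=\emptyset$. Put $P=\bigcap_{x\in K}C(x)$, and let $P^*$ be the set of continuous linear functionals on $Y$ that are nonnegative on $P$. We always assume that $F$ is *$P$-convex*:
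$$(1-t)F(y)+tF(z)-F((1-t)y+tz)\in P,\quad\forall y,z\in K,\ t\in[0,1].$$
We call $F$ *lower semicontinuous* if $\lambda\circ F$ is lower semicontinuous on $K$ for every $\lambda\in P^*$.

For $x,y\in K$ put
$$s(x,y)=\langle A(x,x),y-x\rangle+F(y)-F(x),\qquad m(x,y)=\langle A(x,y),y-x\rangle+F(y)-F(x).$$
Then, for $t\in[0,1]$,
$$s(x,x)=0,\qquad (1-t)s(x,y)+ts(x,z)-s(x,(1-t)y+tz)\in P.\tag{1}$$
A mapping $T$ of one variable is identified with $A(x,y)=T(y)$, so everything said about GSVVIP applies to SVVIP.

**Definition 1** With respect to $F$, the mapping $A$ is called

(i) *$C_x$-upper sign continuous* if, for all $x,y\in K$, the relations
$$\langle A(x,x+t(y-x)),y-x\rangle+F(y)-F(x)\notin-\operatorname{int}C(x),\quad\forall t\in\,]0,1[,$$
imply $s(x,y)\notin-\operatorname{int}C(x)$;

(ii) *$C_x$-pseudomonotone* if $s(x,y)\notin-\operatorname{int}C(x)$ implies $m(x,y)\notin-\operatorname{int}C(x)$, for all $x,y\in K$;

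(iii) *$C_x$-quasimonotone* if $s(x,y)\notin-C(x)$ implies $m(x,y)\notin-\operatorname{int}C(x)$, for all $x,y\in K$.

We omit the words "with respect to $F$" from now on.

**Remark 1** For one variable, (i) and (ii) are the notions of [1]. For two variables they follow from the assumptions of [1, Theorem 4], since we test $A(x,\cdot)$ only at the base point $x$. Clearly (ii) implies (iii). For $Y=\mathbb R$, $C(x)=[0,\infty[$ and $F=0$, condition (iii) on $T$ is ordinary quasimonotonicity.

We shall work with the sets
$$S(x)=\{y\in K:s(x,y)\in-\operatorname{int}C(x)\},\qquad M(x)=\{y\in K:m(x,y)\in-\operatorname{int}C(x)\},$$
$$N(x)=\{y\in K:s(x',y)\in-C(x')\text{ for all }x'\in K\text{ in some }\sigma\text{-neighbourhood of }x\}.$$
A point $x$ solves GSVVIP exactly when $S(x)=\emptyset$. A mapping $E:K\to2^K$ has *$\sigma$-open fibres* if $\{x\in K:y\in E(x)\}$ is $\sigma$-open in $K$ for each $y\in K$. The next lemma is immediate from (1) and the definitions.

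**Lemma 1** *The sets $S(x)$ and $N(x)$ are convex, $x\notin S(x)$, and $N$ has $\sigma$-open fibres. If $y\in S(x)$, then $]x,y]\subseteq S(x)$, and for each $w\in K$ we have $(1-\varepsilon)y+\varepsilon w\in S(x)$ for all small $\varepsilon>0$.*

The following type of coercivity is familiar from KKM theory.

**Definition 2** A mapping $E:K\to2^K$ is *coercive* if there is a $\sigma$-compact set $B\subseteq K$ such that every finite subset of $K$ lies in a $\sigma$-compact convex set $L\subseteq K$ with $E(x)\cap L\neq\emptyset$ for all $x\in L\setminus B$.

**Remark 2** Coercivity is automatic if $K$ is $\sigma$-compact. It also holds if there are a $\sigma$-compact set $B\subseteq K$ and a $\sigma$-compact convex set $D\subseteq K$ with $E(x)\cap D\neq\emptyset$ for all $x\in K\setminus B$. Indeed, for a finite set $Q$ take $L=\operatorname{co}(D\cup Q)$. With $E=M$, this is the coercivity condition of [1, Theorem 2].

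To apply Baire's theorem we need the following condition.

**(H)** *Either $K$ is compact, or $K$ is closed and the topology of $X$ is given by a complete translation invariant metric $d$.*

A point $c\in K$ is an *inner point* of $K$ if every $\varphi\in X^*$ that attains its maximum over $K$ at $c$ is constant on $K$ [16]. In locally convex spaces these points form the quasi relative interior of Borwein and Lewis [5]. We adapt the notion to $F$. For a convex function $h:K\to\mathbb R$ and $p,w\in K$, let
$$h'(p;w-p)=\inf_{0<t\le1}\frac{h(p+t(w-p))-h(p)}{t}.$$

**Definition 3** A point $c\in K$ is *$F$-inner* if the following holds. Whenever $p=\beta c+(1-\beta)u$ with $\beta\in\,]0,1]$ and $u\in K$, and $h=\lambda\circ F+\varphi$ with $\lambda\in P^*$ and $\varphi\in X^*$, either $p$ minimizes $h$ on $K$, or $h'(p;w-p)>0$ for some $w\in K$.

Let $K_c=\{v\in K:c\in\theta v+(1-\theta)K\text{ for some }\theta\in\,]0,1[\,\}$ be the face of $K$ generated by $c$.

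**Proposition 1**

(a) *Suppose that $F$ extends to a continuous $P$-convex mapping on an open convex set containing $K$, as it does when $F=0$. Then the $F$-inner points are exactly the inner points.*

(b) *If $\{(v,F(v)):v\in K_c\}$ is dense in the graph of $F$, then $c$ is $F$-inner. In particular, every interior point of $K$ is $F$-inner.*

(c) *If (H) holds and the graph of $F$ is separable, then $K$ has an $F$-inner point.*

*Proof* (a) The choice $\lambda=0$, $p=c$ shows that $F$-inner points are inner. Conversely, let $c$ be inner and let $p,h$ be as in Definition 3. A linear functional that is maximal on $K$ at $p$ is also maximal at $c$, so $p$ is inner. The extension of $h$ is convex and continuous, and so it has a subgradient $\psi\in X^*$ at $p$. If $h(y)<h(p)$ for some $y\in K$, then $\psi(y)<\psi(p)$. Since $p$ is inner, $\psi(w)>\psi(p)$ for some $w\in K$. Therefore $h'(p;w-p)\ge\psi(w-p)>0$.

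(b) Let $p,h$ be as in Definition 3, and suppose that $p$ does not minimize $h$. By density, $h(v)<h(p)$ for some $v\in K_c$. We can write $p=\alpha v+(1-\alpha)w$ with $\alpha\in\,]0,1[$ and $w\in K$. Convexity of $h$ on $[v,w]$ gives
$$h'(p;w-p)\ge\frac{\alpha}{1-\alpha}\,(h(p)-h(v))>0.$$
If $c$ is an interior point, then $K_c=K$.

(c) Let $(v_k,F(v_k))$, $k\ge1$, be dense in the graph. Choose $a_k\in\,]0,2^{-k}]$, and in the metric case take $a_k$ so small that $d(a_k(v_k-v_1),0)\le2^{-k}$. By (H), the points $c_n=v_1+\sum_{k\le n}a_k(v_k-v_1)\in K$ have a cluster point $c\in K$. For $n\ge k$, the point $c_n$ lies in the closed set $a_kv_k+(1-a_k)K$. Hence $v_k\in K_c$ for every $k$, and (b) applies. □

The series in (c) is the classical way of constructing inner points; compare [5,16]. For $F=0$, the condition in (b) defines the face relative interior of Díaz Millán and Roshchina [10].

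**Lemma 2** (Fan [11]) *Let $L$ be a nonempty compact convex set in a Hausdorff topological vector space. Let $\Gamma:L\to2^L$ have closed values and satisfy $\operatorname{co}Q\subseteq\bigcup_{y\in Q}\Gamma(y)$ for every finite $Q\subseteq L$. Then $\bigcap_{y\in L}\Gamma(y)\neq\emptyset$.*

## 3 Existence of solutions of SVVIP and GSVVIP

We prepare the existence theorems with three lemmas. They involve the following condition on a mapping $E:K\to2^K$:
$$]x,y]\cap E(x)\neq\emptyset\quad\text{whenever }x\in K\text{ and }y\in S(x).\tag{2}$$
The first lemma is a form of Minty's lemma; compare [1, Lemma 2].

**Lemma 3**

(a) *If $A$ is $C_x$-upper sign continuous, then $M$ satisfies (2).*

(b) *If $A$ is $C_x$-quasimonotone and $M$ has $\sigma$-open fibres, then $\operatorname{co}M(x)\subseteq N(x)$ for every $x\in K$.*

*Proof* (a) Let $y\in S(x)$ and $x_t=x+t(y-x)$. For some $t\in\,]0,1[$, the vector $\eta=\langle A(x,x_t),y-x\rangle+F(y)-F(x)$ lies in $-\operatorname{int}C(x)$. By $P$-convexity, $m(x,x_t)\in t\eta-P\subseteq-\operatorname{int}C(x)$.

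(b) Let $y\in M(x)$. For all $x'\in K$ in a $\sigma$-neighbourhood of $x$ we have $y\in M(x')$, and hence $s(x',y)\in-C(x')$. Thus $M(x)\subseteq N(x)$, and $N(x)$ is convex. □

The second lemma is a version of the alternative used by Aussel and Hadjisavvas [2].

**Lemma 4** *Let $E:K\to2^K$ have $\sigma$-open fibres and satisfy (2), and let $x\mapsto S(x)\cup E(x)$ be coercive. Then GSVVIP has a solution, or $\bar x\in\operatorname{co}E(\bar x)$ for some $\bar x\in K$.*

*Proof* Assume that $x\notin\operatorname{co}E(x)$ for all $x\in K$. Let $B$ be as in Definition 2. Take a nonempty finite set $Q\subseteq K$ and a corresponding set $L\supseteq Q$. The sets $\Gamma(y)=\{x\in L:y\notin E(x)\}$ satisfy the hypotheses of Lemma 2 in the topology $\sigma$. So there is $x\in L$ with $E(x)\cap L=\emptyset$. By (2) and the convexity of $L$, also $S(x)\cap L=\emptyset$. Hence $x\in B$.

It follows that the $\sigma$-closed subsets $\{x\in B:y\notin E(x)\}$, $y\in K$, of $B$ have the finite intersection property. A common point $x$ satisfies $E(x)=\emptyset$, and then $S(x)=\emptyset$ by (2). □

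The third lemma is the main new step.

**Lemma 5** *Assume that (H) holds, $F$ is lower semicontinuous, $K$ has an $F$-inner point $c$, and $N$ satisfies (2). If $\bar x\in N(\bar x)$, then every neighbourhood of $\bar x$ contains a solution of GSVVIP.*

*Proof* Suppose that a neighbourhood $V$ of $\bar x$ contains no solution. In particular we can fix $y_0\in S(\bar x)$.

*Step 1.* Let $Q\subseteq K$ be finite, with $\bar x,y_0\in Q$. We claim that there are a polytope $\Delta$ and a neighbourhood $U$ of $\bar x$ such that
$$\bar x\in\Delta\subseteq\operatorname{co}Q,\qquad\operatorname{aff}\Delta=\operatorname{aff}Q,\qquad s(x,z)\in-C(x)\quad\forall x\in U\cap K,\ z\in\Delta.\tag{3}$$

For each $w\in Q$, Lemma 1 gives $\varepsilon_w\in\,]0,1[$ with $y_w=(1-\varepsilon_w)y_0+\varepsilon_ww\in S(\bar x)$. By (2), choose $z_w\in\,]\bar x,y_w]\cap N(\bar x)$. Let $\Delta$ be the convex hull of $\bar x$ and the points $z_w$.

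The affine hull of $\Delta$ contains every $y_w$. Taking $w=y_0$, we see that it contains $y_0$, and therefore it contains every $w\in Q$. The finitely many points generating $\Delta$ belong to $N(\bar x)$, so a single neighbourhood $U$ serves for all of them. By (1) it serves for every $z\in\Delta$. This proves (3).

*Step 2.* We construct finite sets $Q_n\subseteq K$, points $x_n,w_n\in K$ and convex functions $h_n$, starting from $Q_1=\{\bar x,y_0,c\}$.

Given $Q_n$, take $\Delta_n$ and $U_n$ as in (3), and a point $p_n$ in the relative interior $\operatorname{ri}\Delta_n$. Put $x_n=\bar x+t_n(p_n-\bar x)$, where $t_n\in\,]0,1/n]$ is so small that $x_n\in U_n\cap V$. In the metric case of (H), require also $d(x_n,\bar x)\le1/n$. Then $x_n\in\operatorname{ri}\Delta_n$. Since compact sets are bounded, these choices give $x_n\to\bar x$ in both cases of (H).

By the separation theorem there is a continuous linear functional $\lambda_n$ that is positive on $\operatorname{int}C(x_n)$. It is nonnegative on $C(x_n)$, so $\lambda_n\in P^*$. The function $h_n=\lambda_n(s(x_n,\cdot))$ is convex and lower semicontinuous on $K$. It vanishes at $x_n$, and it is nonpositive on $\Delta_n$ by (3). Since $x_n$ is not a solution, $h_n$ takes a negative value on $K$.

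We have $c\in\operatorname{aff}\Delta_n$ and $x_n\in\operatorname{ri}\Delta_n$. Hence $x_n=\beta c+(1-\beta)u$ for some $\beta\in\,]0,1[$ and $u\in\Delta_n$. Up to an additive constant, $h_n$ has the form required in Definition 3. So there is $w_n\in K$ with
$$\gamma_n:=h_n'(x_n;w_n-x_n)>0.$$
Put $Q_{n+1}=Q_n\cup\{w_n\}$.

We claim that
$$h_n((1-b)p+bw_n)>0,\quad\forall p\in\operatorname{co}Q_n,\ b\in\,]0,1].\tag{4}$$
Let $q=(1-b)p+bw_n$. Since $p\in\operatorname{aff}\Delta_n$, the point
$$p'=x_n+\frac{t(1-b)}{b-t}\,(x_n-p)$$
lies in $\Delta_n$ for small $t\in\,]0,b[$. A direct computation gives
$$x_n+t(w_n-x_n)=\frac tb\,q+\Big(1-\frac tb\Big)p'.$$
As $h_n(p')\le0$, we obtain $t\gamma_n\le h_n(x_n+t(w_n-x_n))\le(t/b)\,h_n(q)$. This proves (4).

*Step 3.* Let $G$ be the closure of $\bigcup_n\operatorname{co}Q_n$. By (H), $G\subseteq K$ and $G$ is a Baire space. For integers $i,j,k\ge1$ put
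$$\pi_{ij}(y)=\Big(1-\frac1i\Big)\bar x+\frac1i\Big[\Big(1-\frac1j\Big)y_0+\frac1j\,y\Big],\qquad O_{ijk}=\bigcup_{n\ge k}\{y\in G:h_n(\pi_{ij}(y))>0\}.$$
Each $O_{ijk}$ is open in $G$, by lower semicontinuity.

It is also dense in $G$. Indeed, let $p\in\operatorname{co}Q_n$. Since the sets $Q_n$ increase, we may assume $n\ge k$. For $a\in\,]0,1]$, the point $\pi_{ij}((1-a)p+aw_n)$ is a convex combination of $\bar x,y_0,p,w_n$ in which $w_n$ has weight $a/(ij)$. By (4), $(1-a)p+aw_n\in O_{ijk}$. Letting $a\to0$ shows that $p$ lies in the closure of $O_{ijk}$.

By Baire's theorem, some $y\in G$ belongs to all the sets $O_{ijk}$. By Lemma 1, choose $j$ with $y'=(1-1/j)y_0+y/j\in S(\bar x)$. By (2), the convex set $N(\bar x)$ meets $]\bar x,y']$, and it contains $\bar x$ by hypothesis. Hence $\pi_{ij}(y)\in N(\bar x)$ for some $i$.

Since $x_n\to\bar x$, we get $s(x_n,\pi_{ij}(y))\in-C(x_n)$ for all large $n$. Thus $h_n(\pi_{ij}(y))\le0$ for all large $n$. This contradicts the fact that $y\in O_{ijk}$ for every $k$. □

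We can now prove the main theorem. Case (a) is its principal assertion. Case (b) adapts the argument of [2], and case (c) is the pseudomonotone situation of [1].

**Theorem 1** *Let $F$ be $P$-convex and let $A$ be $C_x$-quasimonotone and $C_x$-upper sign continuous. Suppose that*

(i) *for each $y\in K$, the Minty set $\{x\in K:m(x,y)\notin-\operatorname{int}C(x)\}$ is $\sigma$-closed in $K$;*

(ii) *the mapping $x\mapsto S(x)\cup M(x)$ is coercive.*

*Then GSVVIP has a solution in each of the following cases.*

(a) *Condition (H) holds, $F$ is lower semicontinuous, and $K$ has an $F$-inner point.*

(b) *The subspace $C(x)\cap(-C(x))$ does not depend on $x$, and for each $w\in K$ the one-variable mapping $A(w,\cdot)$ is $C_x$-quasimonotone and satisfies (i).*

(c) *$A$ is $C_x$-pseudomonotone. In this case the solution set is $\sigma$-compact.*

*Proof* By (i), $M$ has $\sigma$-open fibres, and by Lemma 3(a) it satisfies (2). In view of Lemma 4, for existence it suffices to consider a point $\bar x\in\operatorname{co}M(\bar x)$.

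(a) By Lemma 3(b), $\bar x\in N(\bar x)$ and $N$ satisfies (2). Lemma 5 gives a solution.

(b) Put $T=A(\bar x,\cdot)$, and let $s_T$ and $N_T$ be formed with $T$ in place of $A$. The set $M(\bar x)$ is the same for $T$ as for $A$. So Lemma 3(b), applied to $T$, gives $\operatorname{co}M(\bar x)\subseteq N_T(\bar x)$.

Suppose that $y\in S(\bar x)$, and choose $z\in\,]\bar x,y]\cap M(\bar x)$. Both $\bar x$ and $z$ lie in $N_T(\bar x)$. Hence there is $v_0\in\,]\bar x,z[$ such that
$$s_T(v,\bar x)\in-C(v)\quad\text{and}\quad s_T(v,z)\in-C(v),\qquad\forall v\in\,]\bar x,v_0].$$
Write such a point as $v=(1-\theta)\bar x+\theta z$ with $\theta\in\,]0,1[$. By (1),
$$(1-\theta)s_T(v,\bar x)+\theta s_T(v,z)\in P,$$
and so $s_T(v,\bar x)\in C(v)$. Therefore
$$m(\bar x,v)=-s_T(v,\bar x)\in C(v)\cap(-C(v))\subseteq C(\bar x).$$
Thus $]\bar x,v_0]$ does not meet $M(\bar x)$. But $v_0\in S(\bar x)$ by Lemma 1, which contradicts (2). Hence $\bar x$ is a solution.

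(c) Here $\operatorname{co}M(x)\subseteq S(x)$ and $x\notin S(x)$ for all $x$. So no point $\bar x\in\operatorname{co}M(\bar x)$ exists, and Lemma 4 yields a solution. By (2), the solution set equals $\{x\in K:M(x)=\emptyset\}$, which is $\sigma$-closed in $K$ by (i). Applying (ii) to singletons shows that it is contained in the $\sigma$-compact set $B$ of Definition 2. □

For SVVIP the second requirement in (b) is automatic. Case (b) therefore covers SVVIP with a fixed cone, or with pointed moving cones, on any convex set $K$. For arbitrary cones, case (a) and Proposition 1 give the following.

**Corollary 1** *Let $F$ be $P$-convex, let $A$ be $C_x$-quasimonotone and $C_x$-upper sign continuous, and assume (H), (i) and (ii). Then GSVVIP has a solution under any one of these conditions:*

1. *$K$ is separable and $F$ is continuous;*
2. *$X$ and $Y$ are separable and metrizable, and $F$ is lower semicontinuous;*
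3. *$K$ has an interior point and $F$ is lower semicontinuous;*
4. *$K$ has an inner point and $F=0$.*

The next example shows that case (a) cannot be reached through global or local Minty solutions.

**Example 1** Let $X=\mathbb R^2$, $K=[-1,1]\times[0,1]$, $Y=\mathbb R^2\times\mathbb R$ and $F=0$. Put $g(y)=(0,-1)$ if $y_2=0$, and $g(y)=0$ otherwise. Define
$$C(x)=\{(u,r):x\cdot u+r\ge0\},\qquad\langle T(y),v\rangle=(v,(g(y)-y)\cdot v).$$
The cone $P$ is solid. The functional defining $C(x)$ takes the value $g(x)\cdot(y-x)\le0$ at $s(x,y)$, and the value $g(y)\cdot(y-x)-|y-x|^2$ at $m(x,y)$. So $T$ is $C_x$-quasimonotone and (i) holds.

For $t\in\,]0,1[$, the same functional takes the value $-t|y-x|^2$ at $\langle T(x+t(y-x)),y-x\rangle$. So $T$ is $C_x$-upper sign continuous. Since $K$ is compact, Theorem 1(a) applies. The solution set is $\{x\in K:x_2>0\}$, which is not compact.

Every $y\in K$ with $y\ne x$ and $y_2>0$ belongs to $M(x)$. Hence MVVIP has no solution, even locally, and $T$ is not $C_x$-pseudomonotone. Moreover $(\pm1,0)\in M(0)$. Thus $0\in\operatorname{co}M(0)$, although $0$ is not a solution.

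**Remark 3**

(a) Theorem 2 of [1] assumes only that the Minty sets $\Gamma(y)$ are transfer closed, that is, $\bigcap_y\operatorname{cl}_K\Gamma(y)=\bigcap_y\Gamma(y)$. For noncompact $K$ this is not enough (Example 2). With closed Minty sets, that theorem is contained in Theorem 1(c).

(b) Theorem 4 of [1] assumes continuity of $A(\cdot,y)$, and coercivity, only on finite-dimensional sections of $K$. This is not enough either (Example 3). Suppose one adds (i) and requires the compact sets attached to the sections to lie in a single compact subset of $K$. The statement then follows from Theorem 1(c), by applying the construction of Remark 2 within the span of each finite set.

(c) We do not use the assumption of [1, Theorem 4] that $W(x)=Y\setminus(-\operatorname{int}C(x))$ has a convex graph. That assumption forces every $C(x)$ to be a half-space.

**Example 2** Let $X=K=\mathbb R^2$, $Y=\mathbb R^2\times\mathbb R$, $F=0$ and $\langle T(y),v\rangle=(v,0)$. Being constant, $T$ is $C_x$-pseudomonotone and $C_x$-upper sign continuous for any choice of cones. Let $\varepsilon(x)=1/(1+|x_1|)$. Let $\delta(x)=1$ if $x_2\ge0$, and $\delta(x)=-1$ otherwise. Put
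$$a(x)=(-\varepsilon(x),\delta(x)),\qquad C(x)=\{(u,r):a(x)\cdot u+r\ge0\}.$$
The cone $P$ contains $\{(u,r):r\ge|u_1|+|u_2|\}$, so it is solid. We have $S(x)=M(x)=\{y:a(x)\cdot(y-x)<0\}$.

For $y=(0,-\delta(x))$,
$$a(x)\cdot(y-x)=\varepsilon(x)x_1-1-|x_2|<0.$$
So the coercivity condition of [1, Theorem 2] holds with $B=D=\{0\}\times[-1,1]$. For $y=x+(1,0)$ and all $x'$ near $x$,
$$a(x')\cdot(y-x')\le-\varepsilon(x')+|x_1-x_1'|+|x_2-x_2'|<0.$$
Hence $\bigcap_y\operatorname{cl}\Gamma(y)=\emptyset$, and the Minty sets are transfer closed. All hypotheses of [1, Theorem 2] hold, but no $S(x)$ is empty.

**Example 3** Let $K$ be the closed unit ball of $\ell^2$, and let $Y=\mathbb R$, $C(x)=[0,\infty[$ and $F=0$. The well-known Kakutani-type mapping $f(x)=(\sqrt{1-\|x\|^2},x_1,x_2,\dots)$ is continuous from $K$ to $K$ and has no fixed point. Put $A(x,y)=x-f(x)$.

Then $A$ is continuous in $x$ and constant in $y$, and the finite-dimensional sections of $K$ are compact. So all hypotheses of [1, Theorem 4] hold. However $s(x,f(x))=-\|x-f(x)\|^2<0$ for every $x\in K$.

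Lemma 5 does not involve the Minty problem, and so it also gives a result with no monotonicity assumption.

**Theorem 2** *Assume that (H) holds, $F$ is $P$-convex and lower semicontinuous, and $K$ has an $F$-inner point. Suppose that*

(i) *whenever $s(x,y)\in-\operatorname{int}C(x)$, there is $z\in\,]x,y]$ such that $s(x',z)\in-C(x')$ for all $x'\in K$ in a $\sigma$-neighbourhood of $x$;*

(ii) *the mapping $x\mapsto S(x)\cup N(x)$ is coercive.*

*Then GSVVIP has a solution.*

*Proof* Condition (i) says that $N$ satisfies (2). By Lemmas 1 and 4, there is a solution or a point $\bar x\in N(\bar x)$. In the second case Lemma 5 gives a solution. □

**Remark 4** The usual KKM argument without monotonicity needs the strict relation $s(x',z)\in-\operatorname{int}C(x')$ to persist near $x$. Theorem 2 requires only the non-strict relation to persist.

## 4 Necessity of inner points

We now show that the geometric assumption in Theorem 1(a) cannot be weakened for weakly compact sets and $F=0$.

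**Theorem 3** *Let $K$ be a nonempty weakly compact convex subset of a Banach space $X$, let $\sigma$ be the weak topology, and let $F=0$. The following statements are equivalent.*

(a) *$K$ has an inner point.*

(b) *For all $Y$ and $C$, GSVVIP has a solution whenever $A$ is $C_x$-quasimonotone and $C_x$-upper sign continuous and its Minty sets are weakly closed.*

(c) *For every Banach space $Y$ and every $C$ with $\operatorname{int}P\ne\emptyset$, SVVIP has a solution whenever $T$ is bounded, $C_x$-quasimonotone and $C_x$-upper sign continuous and its Minty sets are weakly closed.*

*Moreover, for every such $K$ there are data as in (c) for which the solutions of SVVIP are exactly the inner points of $K$.*

*Proof* The set $K$ is norm closed, so (H) holds. Coercivity is automatic. Hence (a) implies (b) by Corollary 1, and clearly (b) implies (c). It remains to prove the last assertion, which shows that (c) implies (a).

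If $x$ is an inner point of $K$, put $\varphi_x=0$. For any other $x\in K$, choose $\varphi_x\in X^*$ of norm one that attains its maximum over $K$ at $x$ and is not constant on $K$. For $v\in X$ choose $J(v)\in X^*$ with $\|J(v)\|=\|v\|$ and $\langle J(v),v\rangle=\|v\|^2$. Define
$$Y=\ell^\infty(K),\qquad C(x)=\{u\in Y:u(x)\ge0\},$$
$$\langle T(y),v\rangle(w)=\langle\varphi_y+J(w-y),v\rangle,\quad w\in K.$$
Then $\|T(y)\|\le1+\operatorname{diam}K$ and $\operatorname{int}C(x)=\{u:u(x)>0\}$. The cone $P$ is the positive cone of $\ell^\infty(K)$, which is solid. For $x,y\in K$,
$$s(x,y)(x)=\langle\varphi_x,y-x\rangle\le0,\qquad m(x,y)(x)=\langle\varphi_y,y-x\rangle-\|y-x\|^2.\tag{5}$$

The first formula shows that $s(x,y)\in-C(x)$ always, so $T$ is $C_x$-quasimonotone. The second shows that each Minty set is convex and norm closed, hence weakly closed.

Let $x\ne y$ and $x_t=x+t(y-x)$ with $t\in\,]0,1[$. The functional $\varphi_{x_t}$ attains its maximum over $[x,y]$ at $x_t$, so it vanishes at $y-x$. Therefore
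$$\langle T(x_t),y-x\rangle(x)=\langle J(x-x_t),y-x\rangle=-t\|y-x\|^2<0.$$
Thus the premise of Definition 1(i) holds only for $y=x$, where the conclusion is trivial. So $T$ is $C_x$-upper sign continuous.

Finally, by (5), $x$ solves SVVIP exactly when $\varphi_x$ is constant on $K$, that is, exactly when $x$ is an inner point. □

**Remark 5** If $X$ is a Hilbert space, then $J$ is the identity, and $\ell^\infty(K)$ may be replaced by its subspace of weakly continuous functions. The evaluation $(x,u)\mapsto u(x)$ is then continuous on $(K,\sigma)\times Y$. So in Hilbert spaces an inner point remains necessary even if $W(x)=Y\setminus(-\operatorname{int}C(x))$ is required to have a closed graph in $(K,\sigma)\times Y$.

**Example 4** Let $X=\ell^2(I)$ with $I$ uncountable. The closed unit ball has the inner point $0$, so it satisfies Theorem 3(b). Its nonnegative part $K$ is a standard example of a set without inner points. Indeed, each $x\in K$ has a zero coordinate $x_i$, and the functional $y\mapsto-y_i$ is maximal on $K$ at $x$ without being constant.

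Hence some problem as in Theorem 3(c) has no solution on $K$. On the same set, every such problem with a $C_x$-pseudomonotone operator, or with a fixed cone, is solvable by Theorem 1.

## 5 Existence of solutions of GVCP

The passage from GSVVIP to GVCP follows [12] and [1, Theorem 5].

**Theorem 4** *Let $K$ be a convex cone containing $0$, and let $F(x/2)=F(x)/2$ for all $x\in K$. If the hypotheses of one of the cases of Theorem 1, or those of Theorem 2, are satisfied, then GVCP has a solution.*

*Proof* Let $\bar x$ solve GSVVIP. Since $F(0)=0$, the relation $s(\bar x,0)\notin-\operatorname{int}C(\bar x)$ reads
$$\langle A(\bar x,\bar x),\bar x\rangle+F(\bar x)\notin\operatorname{int}C(\bar x).$$
For $y\in K$ we have $F(\bar x+y)=2F((\bar x+y)/2)\in F(\bar x)+F(y)-P$. Hence
$$s(\bar x,\bar x+y)\in\langle A(\bar x,\bar x),y\rangle+F(y)-P.$$
If $\langle A(\bar x,\bar x),y\rangle+F(y)$ belonged to $-\operatorname{int}C(\bar x)$, then so would $s(\bar x,\bar x+y)$. This is impossible, because $\bar x$ solves GSVVIP. □
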